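# Divergence of the inexact GDSSOR iteration method with inner conjugate gradient solves at arbitrarily small tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact generalized double steps scale-SOR (IGDSSOR) iteration method solves the complex symmetric system $(W+iT)x=b$ with two inner conjugate gradient (CG) solves per step. We show that, with the relative Euclidean residual test, no bound on the inner tolerances guarantees convergence for all systems. Prescribe distinct extreme eigenvalues of $W^{-1}T$, take the quasi-optimal scale parameters, and take any relaxation parameter in the convergence range of the exact method. For every sufficiently small $\eta$ we construct a system, of order independent of $\eta$ and with inner condition number $O(\eta^{-2})$, on which the method with constant tolerance $\eta$ diverges exponentially. This happens in exact arithmetic, from the zero initial guess, for an open set of right-hand sides. The only inner errors are those that CG itself makes. It follows that the largest safe tolerance for inner condition numbers up to $\kappa$ has the exact order $\kappa^{-1/2}$. The constants depend on the prescribed data and are very large.

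*Keywords:* Complex symmetric linear systems, SOR acceleration, Inner–outer iteration, Conjugate gradient method, Stopping criterion, Lower bound

*2010 MSC:* 65F10, 65F50

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite and $T$ positive semi-definite. This paper concerns the linear system
$$(W+iT)x=b,\qquad b\in\mathbb C^n. \tag{1}$$

Starting with the modified HSS method of Bai et al. [2], many iteration methods have reduced (1) to a sequence of real positive definite systems. Among them are the scale-splitting method of Hezari et al. [11] and the double-step scale splitting method of Zheng et al. [16]. Huang et al. [12] gave the latter a second parameter and applied the SOR acceleration of [4], which produced the GDSSOR iteration method. For large problems they proposed the following inexact version.

**The IGDSSOR iteration method:** Fix $\alpha,\beta,\omega>0$, tolerances $\eta_k\in(0,1)$ and vectors $x^{(0)},y^{(0)}$. For $k=0,1,2,\ldots$, solve approximately
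$$\begin{cases}(\alpha W+T)(x^{(k+1)}-x^{(k)})=\omega[(\alpha-i)b-(\alpha W+T)x^{(k)}+i(W-\alpha T)y^{(k)}],\\ (\beta T+W)(y^{(k+1)}-y^{(k)})=\omega[(1-\beta i)b-(\beta T+W)y^{(k)}+i(\beta W-T)x^{(k+1)}].\end{cases}\tag{2}$$
Each increment is computed by CG, started from zero and stopped at the first iterate whose relative residual is at most $\eta_k$. Unless stated otherwise, we measure this residual in the Euclidean norm.

Theorem 5.1 of [12] proves convergence when $\max_k\eta_k$ is below a threshold that depends on the system through an auxiliary norm. The experiments in [12] use one fixed tolerance for all problems. It is natural to ask whether the theorem can be improved to a threshold that is independent of the conditioning.

Sufficient conditions for inner–outer iterations go back at least to Golub and Overton [6]. They were developed for inexact HSS by Bai et al. [3, 5] and for inexact preconditioned CG by Golub and Ye [7]. Worst-case results include that of Knyazev and Lashuk [13] for variable preconditioning and the recent sharp bound of Güttel and Nyman [8] for flexible GMRES. In these works the inner solver enters through a bound on its inaccuracy.

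Such a bound does not decide our question. CG returns an orthogonal projection of the exact increment in the energy norm, so it never increases the energy error, however ill-conditioned the matrix is. Moreover, all its errors are determined by $W$, $T$ and $b$. A counterexample cannot choose them step by step.

We prove that the dependence on the conditioning is nevertheless real. For the quasi-optimal $\alpha,\beta$ of [12] and every sufficiently small constant tolerance $\eta$, Theorem 4.1 gives a divergent example with $\kappa(\alpha W+T)=O(\eta^{-2})$. The convergence factor of the exact method on the example can be arbitrarily small. We know of no earlier example of this kind.

The construction uses a feature of GDSSOR: it maintains two vectors, whose inner solves stop independently. We first show that the iteration diverges if these solves resolve suitably chosen parts of the spectrum. This step is related to the divergence of chaotic relaxation [17], although here only nested sets of coordinates may be updated. Its mechanism is the unboundedness of triangular truncation [14], which also underlies Oswald's worst-case analysis of SOR [15]. We then attach a block, the *timer*, which has little energy but dominates the Euclidean residual. It makes CG stop at the required places.

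Section 2 puts (2) in residual form and gives a sufficient tolerance. Section 3 constructs the divergent schedule, and Section 4 realizes it with CG. Section 5 draws the consequences for the choice of tolerance and parameters, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, $\kappa(\cdot)$ the spectral condition number, and $e_j$ the $j$th unit vector. A *leading subspace* is spanned by the first few coordinates. All arithmetic is exact.

## 2. The residual form and a sufficient inner tolerance

Fix $0\le\mu_{\min}<\mu_{\max}<\infty$. We call $(W,T)$ *admissible* if it is as in (1) and these numbers are the extreme eigenvalues of $W^{-1}T$. Put $\vartheta_-=\arctan\mu_{\min}$, $\vartheta_+=\arctan\mu_{\max}$ and
$$\alpha=\frac1\beta=\cot\frac{\vartheta_++\vartheta_-}2,\qquad \tau=\tan\frac{\vartheta_+-\vartheta_-}2\in(0,1),\qquad 0<\omega<\frac2{1+\tau}.\tag{3}$$
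These $\alpha,\beta$ are the quasi-optimal parameters of [12, Theorem 4.2], and the range of $\omega$ is the convergence range of [12, Theorem 3.1]. The optimal value is $\omega^*=2/(1+\sqrt{1+\tau^2})$, with exact convergence factor $1-\omega^*$ [12, Theorem 4.1]. We assume (3) from now on.

Let
$$H=\alpha W+T,\qquad K=W-\alpha T,\qquad S=H^{-1/2}KH^{-1/2}.$$
An eigenvalue $\mu$ of $W^{-1}T$ corresponds to the eigenvalue $(1-\alpha\mu)/(\alpha+\mu)$ of $S$. Hence the extreme eigenvalues of $S$ are $\pm\tau$. Conversely, let $H$ be any real symmetric positive definite matrix and $S$ any real symmetric matrix with extreme eigenvalues $\pm\tau$. Since $\tau<\alpha\le1/\tau$, they arise from the admissible pair
$$W=\frac{H^{1/2}(\alpha I+S)H^{1/2}}{1+\alpha^2},\qquad T=\frac{H^{1/2}(I-\alpha S)H^{1/2}}{1+\alpha^2}.\tag{4}$$

Because $\beta T+W=\beta H$ and $\beta W-T=\beta K$, both inner systems in (2) have the matrix $H$, up to a scalar that does not affect CG. With $c=(\alpha-i)b$, define the scaled residuals
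$$u=H^{-1/2}(c-Hx+iKy),\qquad v=H^{-1/2}(c-Hy+iKx).$$

Number the half-steps $j=0,1,2,\ldots$. Let $w_j$ be the *active* residual before half-step $j$, namely $u$ for even $j$ and $v$ for odd $j$. Let $H^{-1/2}z_j$ be the computed solution of the system with matrix $H$ and right-hand side $H^{1/2}w_j$. The increment of $x$ or $y$ is $\omega H^{-1/2}z_j$, and
$$(u,v)\mapsto\begin{cases}(u-\omega z_j,\ v+i\omega Sz_j),&j\text{ even},\\ (u+i\omega Sz_j,\ v-\omega z_j),&j\text{ odd}.\end{cases}\tag{5}$$
Put $q_j=w_j-z_j$, and let $w_{-1}=q_{-1}$ be the initial value of $v$. Then
$$w_{j+1}=(1-\omega)w_{j-1}+i\omega Sw_j+\omega q_{j-1}-i\omega Sq_j,\qquad j\ge0.\tag{6}$$

Let $\gamma=2/\omega-1>\tau$. Let $\Delta>0$ be the distance from the segment $[-i\tau,i\tau]$ to the ellipse $\{\cos\vartheta+i\gamma\sin\vartheta\}$. For $\zeta=e^{i\vartheta}$ and $s\in[-\tau,\tau]$,
$$|\zeta^2-i\omega s\zeta-(1-\omega)|=\omega|\cos\vartheta+i\gamma\sin\vartheta-is|\ge\omega\Delta.\tag{7}$$
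Both zeros of this quadratic lie in the open unit disc when $s=0$. By (7) they do so for all $s\in[-\tau,\tau]$. Therefore the polynomials
$$U_0=0,\qquad U_1=1,\qquad U_{k+1}(s)=i\omega sU_k(s)+(1-\omega)U_{k-1}(s)$$
satisfy
$$\sum_{k\ge1}\max_{|s|\le\tau}|U_k(s)|<\infty.\tag{8}$$

The following sufficient condition is of the type given in [6]. We include it for comparison with the lower bound.

**Theorem 2.1.** *Let $(W,T)$ be admissible and $\eta_k\le\eta$ for all $k$. If*
$$\eta\sqrt{\kappa(H)}<\frac{\Delta}{1+\tau},\tag{9}$$
*then (2) converges for every initial guess and every inner solver that meets the tolerances. The factor $\sqrt{\kappa(H)}$ can be omitted if $WT=TW$, or if the inner residuals are measured in the $H^{-1}$-norm. For $\omega=\omega^*$, the right-hand side of (9) is $(\sqrt{1+\tau^2}-\tau)/(1+\tau)>0.2$.*

**Proof.** The stopping test gives $\|q_j\|\le\eta\sqrt{\kappa(H)}\|w_j\|$. On an eigenvector of $S$ with eigenvalue $s$, the transfer function from $(q_j)$ to $(w_j)$ in (6) is
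$$\frac{\omega\zeta(\zeta-is)}{1-i\omega s\zeta-(1-\omega)\zeta^2}.$$
It is analytic in the closed unit disc, and by (7) it is bounded there by $(1+\tau)/\Delta$. Parseval's identity gives, for every $J$,
$$\Big(\sum_{j=0}^J\|w_j\|^2\Big)^{1/2}\le C_0+\frac{1+\tau}\Delta\Big(\sum_{j=0}^J\|q_j\|^2\Big)^{1/2},$$
with $C_0$ independent of $J$. Under (9), $w_j\to0$ and $z_j\to0$. Thus $(u,v)\to0$, and both sequences converge to the solution of (1).

With the $H^{-1}$-norm test we have $\|q_j\|\le\eta\|w_j\|$ directly. If $WT=TW$, then $H$ commutes with $S$, and the argument applies to $H^{1/2}w_j$ and $H^{1/2}q_j$.

Finally, for $\omega=\omega^*$ we have $\gamma^2=1+\tau^2$. With $Y=\tau|\sin\vartheta|$,
$$\cos^2\vartheta+(\gamma\sin\vartheta-s)^2\ge1+(Y-|s|)^2-2(\gamma/\tau-1)Y|s|\ge(\gamma-\tau)^2.$$
Equality holds at $\sin\vartheta=1$, $s=\tau$. Hence $\Delta=\gamma-\tau$. ■

## 3. A divergent schedule of partial inner solves

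In this section each inner solve resolves some leading coordinates exactly and leaves the others alone. Let $S_0\in\mathbb R^{N\times N}$ be symmetric, and let $P_d$ project onto the first $d$ coordinates, $0\le d\le N$. In analogy with (5), define for $\psi=(u,v)\in\mathbb C^{2N}$
$$X_d\psi=(u-\omega P_du,\ v+i\omega S_0P_du),\qquad Y_d\psi=(u+i\omega S_0P_dv,\ v-\omega P_dv).$$

A *schedule* is a list $d_0,\ldots,d_{p-1}$ with $p$ even. Its factors are $\Psi_t=X_{d_t}$ for even $t$ and $\Psi_t=Y_{d_t}$ for odd $t$. Its product is $\Phi=\Psi_{p-1}\cdots\Psi_0$. Since $X_0=Y_0=I$, every word in these maps is the product of a schedule. We write $a(\psi)=u_N$.

We first need a lemma on Galerkin steps. A *Galerkin step* on a subspace adds to the current vector the element of that subspace which makes the residual orthogonal to it.

**Lemma 3.1.** *Let $0<\sigma<1$ and $\Lambda_0>0$. There are a real square matrix $B$ with $\|B\|\le\sigma$, a real unit vector $f$, and finitely many pairs $(E_t,G_t)$ of leading subspaces with the following property. The Galerkin steps on $E_t\oplus G_t$, applied in order and starting from zero to*
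$$\begin{pmatrix}I&B\\-B^T&I\end{pmatrix}\begin{pmatrix}\xi\\ \chi\end{pmatrix}=\begin{pmatrix}0\\ f\end{pmatrix},\tag{10}$$
*end at a real vector with $\|\xi\|\ge\Lambda_0$.*

**Proof.** Every compression of the matrix in (10) is the identity plus a skew matrix, so the steps are well defined. We first work in $\ell^2(\mathbb Z)$, identified with $L^2$ of the unit circle. The computation is a Wiener–Hopf factorization of a symbol with jumps.

Choose $\nu>0$ with $\sinh\pi\nu=\sigma$, and put
$$c_\nu=\cosh\pi\nu,\qquad \varphi(\zeta)=\nu\log\frac{1+\zeta}{1-\zeta}.$$
Since $\operatorname{Im}\varphi$ is bounded, $\sin\varphi$ and $\cos\varphi$ are bounded analytic functions in the unit disc. Their Taylor coefficients are real. On the circle, $\varphi=\bar\varphi\pm i\pi\nu$, where $\pm$ is the sign of $\operatorname{Im}\zeta$.

Let $B$ be multiplication by $\mp i\sigma$, a multiple of the discrete Hilbert transform. Its matrix is real, its norm is $\sigma$, and $B^T$ is multiplication by $\pm i\sigma$. The addition formulas give
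$$\sin\varphi+B\cos\bar\varphi=c_\nu\sin\bar\varphi,\qquad \cos\bar\varphi-B^T\sin\varphi=c_\nu\cos\varphi.\tag{11}$$
The Fourier coefficients of $\sin\varphi$, $\cos\varphi$, $\sin\bar\varphi$ and $\cos\bar\varphi$ are supported on the indices $\ge1$, $\ge0$, $\le-1$ and $\le0$, respectively.

Take $f\equiv1$. For $t\ge0$, let $E_t$ be spanned by the indices $>t$ and $G_t$ by the indices $\le t$. Let $Q_t$ be the Taylor polynomial of degree $t$ of $1/(c_\nu\cos\varphi)$, and let $Q_{-1}=0$. We claim that step $t$ produces
$$\xi_t=Q_t\sin\varphi,\qquad \chi_t=Q_t\cos\bar\varphi.$$
Indeed, $Q_t-Q_{t-1}$ is a multiple of $\zeta^t$, so the increment lies in $E_t\oplus G_t$. By (11), the residual is
$$(-c_\nu Q_t\sin\bar\varphi,\ \ 1-c_\nu Q_t\cos\varphi).$$
Its first component is supported on indices $<t$ and its second on indices $>t$. So it is orthogonal to $E_t\oplus G_t$, which proves the claim.

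The coefficients of $\xi_t$ up to index $t$ are those of $c_\nu^{-1}\tan\varphi$. This function has a pole at $\tanh(\pi/(4\nu))$, inside the disc. Hence $\|\xi_t\|\to\infty$.

Fix $t$ with $\|\xi_t\|>\Lambda_0$, and compress $B$ to the indices in $[-L,L]$. As $L\to\infty$, the compressions and their transposes converge strongly, with norms at most $\sigma<1$. By the Neumann series, the results of the finitely many Galerkin steps converge too. Take $L$ large. Finally, list the coordinates of $\xi$ in decreasing order and those of $\chi$ in increasing order. All the subspaces are then leading. ■

**Theorem 3.1.** *There are a real symmetric $S_0$ with $\|S_0\|\le\tau/2$, a schedule with $d_0=N$ and $d_t<N$ for $t\ge1$, a set $\mathcal C\subset\mathbb C^{2N}$ closed under multiplication by nonzero scalars, and constants $M_0,\epsilon_0>0$ such that:*

*(i) $(e_N,e_N)$ is an interior point of $\mathcal C$, and $0<\|\psi\|\le M_0|a(\psi)|$ on $\mathcal C$;*

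*(ii) if $\psi\in\mathcal C$ and $\|\tilde\psi-\Phi\psi\|\le\epsilon_0|a(\psi)|$, then $\tilde\psi\in\mathcal C$ and $|a(\tilde\psi)|\ge2|a(\psi)|$.*

**Proof.** Put $\sigma=\tau/4$. Take $B\in\mathbb R^{n_0\times n_0}$ and $f$ from Lemma 3.1. Write the final vector $\xi$ of that lemma as $\Lambda g$, with $\|g\|=1$. We shall choose $\Lambda$ large.

Let $N=2n_0+2$ and $\mathbb C^N=\mathcal G\oplus\mathcal E$, in this order. Each summand has dimension $n_0+1$, and $\mathcal G^\circ,\mathcal E^\circ$ denote their first $n_0$ coordinates. Set
$$S_0=\begin{pmatrix}0&\hat B^T\\ \hat B&0\end{pmatrix},\qquad \hat B=\begin{pmatrix}B&\sigma g\\ \sigma f^T&\sigma\end{pmatrix}.$$
Then $\|S_0\|\le2\sigma=\tau/2$.

*Decoupling.* Apart from identities, we use only $X_d$ with $d\ge n_0+1$ and $Y_d$ with $d\le n_0+1$. These maps act separately on the *principal part* $(u_{\mathcal E},-iv_{\mathcal G})$ and the *secondary part* $(u_{\mathcal G},v_{\mathcal E})$ of $\psi$.

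Each $Y_d$ fixes the secondary part. Each $X_d$ multiplies $u_{\mathcal G}$ by $1-\omega$ and preserves $v_{\mathcal E}+i\hat Bu_{\mathcal G}$. So every word at most doubles the norm of the secondary part.

On the principal part, a word subtracts
$$\mathcal A\begin{pmatrix}\xi\\ \chi\end{pmatrix},\qquad \mathcal A=\begin{pmatrix}I&\hat B\\-\hat B^T&I\end{pmatrix}.$$
Here $\xi$ is the sum of the increments $\omega(P_du)_{\mathcal E}$ of its $X$-steps, and $\chi$ is the sum of the increments $-i\omega P_dv$ of its $Y$-steps. Thus we may regard the principal part as the residual of a system with matrix $\mathcal A$.

Let $E\subset\mathcal E$ and $G\subset\mathcal G$ be leading subspaces. Repeating the corresponding pair $Y_{d'}X_d$ runs the exact iteration on $E\oplus G$, with a compression of $S_0$ in place of $S$. By (8), the powers of $Y_{d'}X_d$ converge. Their limit acts on the principal part as the Galerkin step on $E\oplus G$.

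*The cycle.* Let $\Phi_0$ be the following limit of words:

1. apply $X_N$ once;
2. apply the Galerkin steps of Lemma 3.1 inside $\mathcal E^\circ\oplus\mathcal G^\circ$;
3. apply $Y_{n_0+1}$ once;
4. apply the Galerkin step on $\mathcal E^\circ\oplus\mathcal G^\circ$.

Split $\psi$ into $a=a(\psi)$, the part $\psi'=(u_{\mathcal E^\circ},v_{\mathcal G^\circ})$, and the remainder $\psi''$. The remainder consists of the secondary part and the number $a'=-iv_{n_0+1}$. By step 4, $(\Phi_0\psi)'=0$ for every $\psi$.

Suppose that $a=1$, $\psi'=0$ and $\|\psi''\|\le3/\sigma$. Step 1 makes the last coordinate of $\xi$ equal to $\omega$ and leaves the residual $(0,\omega\sigma f)$ on $\mathcal E^\circ\oplus\mathcal G^\circ$. Step 2 therefore adds $\omega\sigma\Lambda g$ to the other coordinates of $\xi$. Step 3 then makes the last coordinate of $\chi$ equal to
$$\chi_*=\omega(a'+\omega\sigma+\omega\sigma^2\Lambda).$$

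The residual on $\mathcal E^\circ\oplus\mathcal G^\circ$ vanishes both before and after the cycle. Hence the new value of $(a,a')^T$ is
$$\begin{pmatrix}1\\ a'\end{pmatrix}-\Sigma\begin{pmatrix}\omega\\ \chi_*\end{pmatrix},$$
where $\Sigma$ is the Schur complement of $\mathcal A$ on the last coordinates of $\mathcal E$ and $\mathcal G$. The eliminated block has an inverse of norm at most one, and the two coupling blocks have norm $\sigma$. Thus
$$\Big\|\Sigma-\begin{pmatrix}1&\sigma\\-\sigma&1\end{pmatrix}\Big\|\le\sigma^2,\qquad |\Sigma_{12}|\ge\frac{3\sigma}4,\qquad|\Sigma_{22}|\le\frac{17}{16}.$$
Consequently,
$$|a(\Phi_0\psi)|=|\Sigma_{12}|\omega^2\sigma^2\Lambda+O(1),\qquad \|(\Phi_0\psi)''\|\le|\Sigma_{22}|\omega^2\sigma^2\Lambda+O(1),$$
where the $O(1)$ terms are bounded in terms of $\sigma$ and $\omega$ alone. Fix $\Lambda$ so large that, for all such $\psi$,
$$|a(\Phi_0\psi)|>3,\qquad \|(\Phi_0\psi)''\|<\frac2\sigma|a(\Phi_0\psi)|.\tag{12}$$

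*The cone.* By compactness, there is $\varepsilon>0$ such that (12) remains true when $\|\psi'\|\le\varepsilon$. Define
$$\mathcal C=\{\psi:\ a\ne0,\ \|\psi'\|\le\varepsilon|a|,\ \|\psi''\|\le3|a|/\sigma\}.$$
Property (i) is immediate. The map $\Phi_0$ sends the compact set $\mathcal C\cap\{a=1\}$ into the interior of $\mathcal C\cap\{|a|\ge2\}$. So (ii) holds for $\Phi_0$, with some constant $2\epsilon_0$ in place of $\epsilon_0$.

Replacing each Galerkin step by sufficiently many repetitions gives a word $\Phi$ that satisfies (ii). Only its first factor has $d=N$. ■

## 4. Divergence of the IGDSSOR iteration method

Two further lemmas are needed. The first is a quantitative form of a fact familiar from regularization [9]: CG stopped by a residual test acts as a spectral cut-off. It uses only the classical orthogonality relations [10].

**Lemma 4.1.** *Let $H$ be symmetric positive definite with at most $m$ distinct eigenvalues. Apply CG from zero with right-hand side $H^{1/2}w$, and stop at the first residual of norm at most $\theta>0$. Write the result as $H^{-1/2}z$. Let $\Pi_{\ge\lambda}$ and $\Pi_{\le\lambda}$ denote spectral projectors of $H$. Then, for $\lambda>0$,*
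$$\|\Pi_{\ge\lambda}(w-z)\|\le\frac\theta{\sqrt\lambda},\qquad \|\Pi_{\le\lambda}z\|\le\frac{\sqrt{m\lambda}\,\|w\|^2}\theta.\tag{13}$$
*If $e$ is a unit eigenvector for the smallest eigenvalue $\lambda_{\min}$, then*
$$|e^*z|\le\frac{m\lambda_{\min}\|w\|^3}{\theta^2}.\tag{14}$$

**Proof.** The final residual is $H^{1/2}(w-z)$, which gives the first inequality.

Let $\tilde z_l$ and $r_l$ be the CG iterates and residuals, and let $L\le m$ be the stopping index. The vectors $r_0,\ldots,r_{L-1}$ are orthogonal, have norms greater than $\theta$, and span a space containing $\tilde z_L$. The iterates are $H$-orthogonal projections of $H^{-1/2}w$ onto nested spaces. Therefore
$$r_l^*\tilde z_L=\|\tilde z_L\|_H^2-\|\tilde z_l\|_H^2\in[0,\|w\|^2].$$
It follows that
$$\tilde z_L=\sum_{l<L}c_lr_l,\qquad 0\le c_l\le\frac{\|w\|^2}{\|r_l\|^2}.$$
Hence $\|\tilde z_L\|^2\le m\|w\|^4/\theta^2$, which gives the second inequality.

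The residual polynomials equal one at the origin, and their zeros are Ritz values, which are at least $\lambda_{\min}$. Thus $|e^*r_l|\le|e^*r_0|\le\sqrt{\lambda_{\min}}\|w\|$. Inserting this into the expansion of $\tilde z_L$ proves (14). ■

The second lemma shows that the exact iteration can produce essentially any prescribed response to a single impulse.

**Lemma 4.2.** *Let $(\Theta_k)_{k\ge1}$ be a finitely supported real sequence and $\varepsilon>0$. There are finitely many $s_l\in[-\tau/2,\tau/2]$ and $\ell_l\in\mathbb R$ such that*
$$R_k=i\omega\sum_l\ell_lU_k(s_l)\qquad\text{satisfies}\qquad\sum_{k\ge1}|R_k-i^k\Theta_k|\le\varepsilon.$$

**Proof.** Write $U_k=i^{k-1}V_k$. The polynomials $V_k$ are real and satisfy $V_{k+1}=\omega sV_k-(1-\omega)V_{k-1}$. We must show that the sequences $(V_k(s))_{k\ge1}$, $|s|\le\tau/2$, span a dense subspace of real $\ell^1$.

Suppose that a bounded sequence $(b_k)$ annihilates them all, and let $F(\zeta)=\sum_{k\ge1}b_k\zeta^k$ for $|\zeta|<1$. If $\omega=1$, then $V_k(s)=s^{k-1}$, so $F=0$.

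If $\omega\ne1$ and $s$ is near zero, then
$$V_k(s)=\frac{\zeta_1^k-\zeta_2^k}{\zeta_1-\zeta_2},\qquad \zeta_1+\zeta_2=\omega s,\qquad\zeta_1\zeta_2=1-\omega.$$
The two roots are distinct and lie in the annulus $|1-\omega|<|\zeta|<1$, and $F(\zeta_1)=F(\zeta_2)$. By the identity theorem, $F(\zeta)=F((1-\omega)/\zeta)$ on the annulus. One side contains only positive powers of $\zeta$ and the other only negative powers. So again $F=0$, and the Hahn–Banach theorem completes the proof. ■

**Theorem 4.1.** *Fix $0\le\mu_{\min}<\mu_{\max}<\infty$ and parameters as in (3). There are $n\in\mathbb N$ and constants $\eta_0,C>0$, $\varrho>1$ with the following property. For every $\eta\in(0,\eta_0]$ there is an admissible pair $(W,T)$ of order $n$ with*
$$\kappa(\alpha W+T)\le C\eta^{-2}$$
*for which the IGDSSOR iteration method, with inner CG, $\eta_k\equiv\eta$ and $x^{(0)}=y^{(0)}=0$, satisfies*
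$$\limsup_{k\to\infty}\|x^{(k)}\|^{1/k}\ge\varrho$$
*for every $b$ in a neighbourhood of $e_n$ in $\mathbb C^n$.*

**Proof.** We choose, in this order, the schedule, a number $h$, the timer, and a coupling $\delta$. None of them depends on $\eta$.

*Step 1: the main block.* Take $S_0$, the schedule, $\mathcal C$ and $\epsilon_0$ from Theorem 3.1. Choose $M$ such that
$$\|\Psi_{t-1}\cdots\Psi_0\psi\|\le(M-2)|a(\psi)|\qquad(\psi\in\mathcal C,\ 0\le t\le p).$$
Put $m=N+2$ and $C_1=7+6\sqrt mM^2$.

Fix $h>0$ with $(p+3)h\le1$ and $4mM^3h\le1$. We also take $h$ so small that errors of norm at most $C_1h$, inserted after each factor, change the result of every partial product by at most $\min\{1,\epsilon_0\}$. Define
$$H_0=\operatorname{diag}(h^4,h^8,\ldots,h^{4(N-1)},h^{8N}).$$

*Step 2: the timer.* Put $\Theta_t=h^{2d_t+1}$ for $1\le t<p$, and $\Theta_t=0$ otherwise. Apply Lemma 4.2 with $\varepsilon=h^{4N+2}$, and let
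$$S_1=\operatorname{diag}(s_1,\ldots,s_{n_1},\tau,-\tau),\quad \ell=(\ell_1,\ldots,\ell_{n_1},0,0)^T,\quad\mathbf 1=(1,\ldots,1,0,0)^T.$$
Then $R_k=i\omega\ell^TU_k(S_1)\mathbf 1$. We call the last two coordinates of this block *idle*.

Let $\delta\in(0,1)$ satisfy $\delta\|\mathbf 1\|\le\min\{\tau/2,h/4\}$. It will be decreased once more in Step 4. For $\eta\le\eta_0:=\delta^2$, set
$$S=\begin{pmatrix}S_1&\delta\mathbf 1e_N^T\\ \delta e_N\mathbf 1^T&S_0\end{pmatrix},\qquad H=\begin{pmatrix}\eta^{-2}(I+\delta^{-2}\ell\ell^T)&0\\0&H_0\end{pmatrix}.\tag{15}$$
The extreme eigenvalues of $S$ are $\pm\tau$, so (4) defines an admissible pair. The matrix $H$ has at most $m$ distinct eigenvalues, and
$$\kappa(H)=h^{-8N}(1+\delta^{-2}\|\ell\|^2)\,\eta^{-2}.$$

Superscripts $[1]$ and $[0]$ denote the timer part and the main part of a vector. Initially $u=v=\hat c:=(\alpha-i)H^{-1/2}b$. We consider all $b$ for which
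$$(\hat c^{[0]},\hat c^{[0]})\in\operatorname{int}\mathcal C,\qquad\|\hat c^{[1]}\|<\eta|\hat c^{[0]}_N|.$$
This is an open set, and it contains $e_n$.

*Step 3: the induction hypothesis.* Let $\psi_j$ be the main part of $(u,v)$ before half-step $j$, and put $a_k=a(\psi_{kp})$. Let $\pi_j$ be the last coordinate of $z_j$. The absolute stopping threshold at half-step $j$ is $\theta_j=\eta\|H^{1/2}w_j\|$.

We prove the following for every $j=kp+t$, $0\le t<p$:

- (a) $\psi_{kp}\in\mathcal C$, and $|a_k|\ge2|a_{k-1}|$ if $k\ge1$.
- (b) $\theta_j\le|a_k|$.
- (c) $|\pi_j-a_k|\le h|a_k|$ if $t=0$, and $|\pi_j|\le h^{4N+1}|a_k|$ if $t\ge1$.
- (d) $\|\psi_{j+1}-\Psi_t\psi_j\|\le C_1h|a_k|$.

Assume these statements for all earlier half-steps. For $k=0$, (a) holds by the choice of $b$. For $k\ge1$, it follows from (d) for the preceding period, the choice of $h$, and Theorem 3.1(ii).

The iteration is homogeneous, so we normalize $|a_k|=1$. All earlier $a_{k'}$ then have modulus at most one. By (d) for the current period, $\|\psi_j\|\le M-1$.

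*Step 4: the timer sets the threshold.* For $0\le l<j$ we have $|\pi_l|\le2$. By (13) and (b), we also have $\|q_l^{[1]}\|\le\eta\theta_l\le\eta$. The initial vectors $w_0^{[1]}$ and $w_{-1}^{[1]}=q_{-1}^{[1]}$ have norm at most $\eta$ as well. The timer part of (6) reads
$$w_{l+1}^{[1]}=(1-\omega)w_{l-1}^{[1]}+i\omega S_1w_l^{[1]}+i\omega\delta\mathbf 1\pi_l+\omega q_{l-1}^{[1]}-i\omega S_1q_l^{[1]}.$$
By (8) and $\eta\le\delta^2$,
$$w_j^{[1]}=i\omega\delta\sum_{l<j}U_{j-l}(S_1)\mathbf 1\,\pi_l+O(\eta)=O(\delta).\tag{16}$$
The constants here and in (17) are independent of $\delta$, $\eta$ and $j$. From (15),
$$\theta_j^2=\delta^{-2}|\ell^Tw_j^{[1]}|^2+\|w_j^{[1]}\|^2+\eta^2\|H_0^{1/2}w_j^{[0]}\|^2,$$
and therefore
$$\theta_j=\Big|\sum_{l<j}R_{j-l}\pi_l\Big|+O(\delta).\tag{17}$$
Fix $\delta$, once for all $j$, so small that the bound in (16) is at most one and the error in (17) is at most $h^{4N+2}$. In particular, $\|w_j\|\le M$.

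Replacing $R_r$ by $i^r\Theta_r$ changes the sum in (17) by at most $2h^{4N+2}$. The remaining terms have $j-p<l<j$. One of these indices is a multiple of $p$ only if $t\ge1$, and it is then $l=kp$. By (c), each other term has modulus at most $h\cdot h^{4N+1}$. Hence $\theta_j$ differs from $\Theta_t|\pi_{kp}|$ by at most $(p+3)h^{4N+2}\le h^{4N+1}$, where the product is zero for $t=0$.

For $t\ge1$ we have $h^{2N-1}\le\Theta_t\le h$ and $\big||\pi_{kp}|-1\big|\le h$. We conclude that
$$\theta_j\le h^{4N+1}\quad(t=0),\qquad \tfrac12h^{2d_t+1}\le\theta_j\le2h^{2d_t+1}\quad(t\ge1).\tag{18}$$
This proves (b).

*Step 5: CG follows the schedule.* If $t=0$, apply (13) with $\lambda=h^{8N}$. It gives $\|w_j-z_j\|\le h$. The last coordinate of $w_j$ is $a_k$, so (c) holds.

If $t\ge1$, put $d=d_t<N$. The first $d$ diagonal entries of $H_0$ are at least $h^{4d}$, and the others are at most $h^{4d+4}$. By (13), (14) and (18),
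$$\|P_d(w_j^{[0]}-z_j^{[0]})\|\le2h,\qquad\|(I-P_d)z_j^{[0]}\|\le2\sqrt mM^2h,$$
$$|\pi_j|\le4mM^3h^{8N-2(2N-1)}\le h^{4N+1}.$$
So (c) holds in this case too. In both cases,
$$\|z_j^{[0]}-P_{d_t}w_j^{[0]}\|\le(2+2\sqrt mM^2)h.$$

The map $z\mapsto(-\omega z,i\omega S_0z)$ has norm at most 3. The only other contribution to the main part of (5) is $i\omega\delta e_N\mathbf 1^Tz_j^{[1]}$. Since $\|z_j^{[1]}\|\le\|w_j^{[1]}\|+\eta\theta_j\le2$, this contribution has norm at most $4\delta\|\mathbf 1\|\le h$. This proves (d) and completes the induction.

*Step 6: divergence.* By (a) and (c),
$$\|H^{1/2}(x^{(kp/2+1)}-x^{(kp/2)})\|\ge\omega|\pi_{kp}|\ge\omega(1-h)2^k|a_0|.$$
The theorem follows with $\varrho=2^{2/p}$. ■

## 5. The choices for the inner tolerance and the relaxation parameter

Fix the data in (3). Let $\eta_*(\kappa)$ be the supremum of those $\eta<1$ for which the IGDSSOR iteration method with inner CG converges for all admissible pairs with $\kappa(\alpha W+T)\le\kappa$, all right-hand sides, all initial guesses, and all tolerances $\eta_k\le\eta$. This is the best threshold that a result like [12, Theorem 5.1] can have on this class with the Euclidean test.

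**Theorem 5.1.** *There is a constant $C'$, depending only on $\mu_{\min}$, $\mu_{\max}$ and $\omega$, such that for all $\kappa\ge1$,*
$$\frac{\Delta}{1+\tau}\,\kappa^{-1/2}\le\eta_*(\kappa)\le C'\kappa^{-1/2}.$$

**Proof.** The lower bound is Theorem 2.1. If $\kappa\ge C\eta_0^{-2}$, apply Theorem 4.1 with $\eta=\sqrt{C/\kappa}$. For smaller $\kappa$, use $\eta_*\le1$. Thus $C'=\sqrt C/\eta_0$ suffices. ■

Theorem 4.1 covers $\omega=\omega^*$. The exact convergence factor $1-\omega^*$ can then be made arbitrarily small by taking $\mu_{\min}$ and $\mu_{\max}$ close together. Huang et al. also propose a relaxation parameter computed from traces [12, (32)]. For $\alpha\beta=1$ it is
$$\omega_{pre}=\frac{(1+\beta^2)\|H\|_F^2}{(1+\beta^2)\|H\|_F^2+\|K\|_F^2}.$$

**Theorem 5.2.** *Theorem 4.1 remains true when $\omega$ is taken to be the value $\omega_{pre}$ of the constructed pair.*

**Proof.** Fix $s_*\in(0,\tau)$, and run the construction with $\omega=(1+s_*^2/(1+\beta^2))^{-1}<1$. We need $\|K\|_F=s_*\|H\|_F$.

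Add to the timer $n_2$ further idle coordinates, each with $H$-entry $\eta^{-2}$ and $S$-entry $s\in[0,\tau]$. The proof of Theorem 4.1 and its estimates are unaffected, because (8) is uniform in $s$. Now
$$\|K\|_F^2-s_*^2\|H\|_F^2=\eta^{-4}\big(n_2(s^2-s_*^2)+O(1)\big),$$
where the $O(1)$ term is bounded in $\eta$ and does not depend on $n_2$ or $s$. For a sufficiently large fixed $n_2$, this expression vanishes at some $s\in[0,\tau]$. ■

**Remark 5.1.** Two simple changes of the inner solver do not remove the divergence.

- *MINRES.* Its $l$th iterate is a convex combination of the CG iterates of index at most $l$, because the CG residuals are orthogonal. Before MINRES stops, all CG residuals exceed the threshold. So Lemma 4.1, and with it Theorem 4.1, also holds for MINRES.
- *Diagonal preconditioning.* The iteration is invariant under real orthogonal changes of basis, and such a change can make the diagonal of $H$ constant. Diagonally preconditioned CG then coincides with CG.

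**Remark 5.2.** Theorem 2.1 shows what does remove it. With $\omega=\omega^*$, a relative tolerance of $0.2$ in the $H^{-1}$-norm is always sufficient. This norm of the residual is the energy norm of the inner error, which can be estimated during CG [1]. The Euclidean tolerance $0.2$ is sufficient when $W$ and $T$ commute, as they do in Examples 6.1, 6.2 and 6.4 of [12].

## 6. Conclusions

With the Euclidean residual test and the quasi-optimal scale parameters, the convergence theorem for the IGDSSOR iteration method cannot be made independent of the conditioning. The optimality of CG does not improve the order $\kappa^{-1/2}$ of the safe tolerance. This holds for every nondegenerate spectral interval of $W^{-1}T$ and every relaxation parameter in the convergence range of the exact method.

The result is a worst-case statement. The order $n$ and the constants $C$ and $1/\eta_0$ in our construction are very large, and we report no numerical experiments. In particular, we have not shown divergence at a specified constant tolerance such as $10^{-2}$. That question remains open, as do the smallest order of a divergent example and the case $\alpha\beta\ne1$.
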